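# Faster Convergence to Coarse Correlated Equilibrium in General-Sum Markov Games with Long Horizons and Many Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast self-play reaches a coarse correlated equilibrium (CCE) in an episodic Markov game with $N$ players, horizon $H$, $S$ states and at most $A$ actions per player. After $T$ rounds with exact reward and transition oracles, Yorulmaz and Başar obtain a gap of $O(NH^{7/2}\log^2A\,\log T/T)$. Recent constant-regret dynamics, combined with backward induction, lower this to $O(\sqrt N H^3\log A/T)$. We improve on both bounds with two versions of one algorithm. The first is deterministic, uses no communication, and has gap $\tilde O((\sqrt NH^2+H^3)/T)$, where $\tilde O$ hides only logarithms of $H$, $S$ and $A$. The second has gap $O(\sqrt NH^{5/2}\log(2H)\log A/T)$ after a burn-in. It uses the same oracles, but the players also signal through the transition oracle to agree on weights for their iterates. Both versions return a Markov policy that is an approximate CCE from every state.

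**Keywords:** learning in games, Markov games, coarse correlated equilibrium, horizon dependence

## 1. Introduction

When several agents learn in one environment, each agent's updates change the problem faced by the others. Markov games (Shapley, 1953) are the standard model of this interaction. A basic question is how many rounds of decentralized learning are needed to reach equilibrium, and how this number grows with the horizon and the number of players.

**Table 1.** CCE gap after $T$ oracle rounds, up to absolute constants. Here $\ell=\log(eA)$ and $\ell_H=\log_2(2H)$.

| Result | Gap | Conditions |
|---|---|---|
| Yorulmaz and Başar (2025) | $NH^{7/2}\ell^2\log T/T$ | none |
| Backward induction with Soleymani and Piliouras (2026) or Ha and Luo (2026) | $\sqrt NH^3\ell/T$ | none |
| **Theorem 4** | $\big(\sqrt NH^2+H^3\sqrt{\log 2S}\big)\ell\,\ell_H/T$, and never worse than the previous row | none |
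| **Theorem 5** | $\sqrt NH^{5/2}\ell\,\ell_H/T$ | $T\gtrsim NH^2\ell\,\ell_H^2$; signalling through the oracle |

In normal-form games, optimism gives the rate $T^{-3/4}$ (Syrgkanis et al., 2015). This was improved to $\log^4T/T$ (Daskalakis et al., 2021), and to $\log T/T$ with polylogarithmic dependence on $A$ (Soleymani et al., 2025). Liu et al. (2026) and Abbadi et al. (2026) then proved regret bounds independent of $T$. Soleymani and Piliouras (2026) and Ha and Luo (2026) obtain individual regret $O(\sqrt N\log A)$ for utilities in $[0,1]$.

For general-sum Markov games, Zhang et al. (2022) obtained the rate $\tilde O(T^{-3/4})$. Cai et al. (2024) and Mao et al. (2024) reached $1/T$ up to logarithms, and Yorulmaz and Başar (2025) proved the first bound in Table 1. Yorulmaz et al. (2026) study the harder problem of bounding the regret of the played policies themselves.

The normal-form results give a stronger benchmark than these papers. Spend $T/H$ rounds on each layer, starting from the last. Stage utilities have range $H$, so each layer contributes error $O(\sqrt NH^2\ell/T)$. The total is $O(\sqrt NH^3\ell/T)$.

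We go below this benchmark using two properties of Markov games.

1. **All continuation values are functions of the same next state.** The interaction that they create among the players therefore has strength $O(H\sqrt{\log 2S})$, however large $N$ is. Only the immediate rewards contribute a factor $\sqrt N$.
2. **Slight risk aversion pays for variance.** If continuation values are passed through $v\mapsto v-\delta v^2$, then a stage regret proportional to the on-path variance cancels in the Bellman recursion. This allows learning rates that are larger by a factor $\sqrt H$.

Several ingredients come from earlier work. The inner fixed-point loop is that of clairvoyant learning (Piliouras et al., 2022; Farina et al., 2022). Slowing down a player who is doing well is the cautious optimism of Soleymani et al. (2025), which Ha and Luo (2026) implement through the temperature of Hedge. The Hellinger geometry and the separate optimistic correction follow Soleymani and Piliouras (2026). The first property rests on Nemirovski's moment inequality (see Dümbgen et al., 2010). The second is related to total-variance arguments for sampling error (Azar et al., 2013; Li et al., 2022). Mazumdar et al. (2024) use risk aversion to change the solution concept, whereas our guarantees concern the original risk-neutral game.

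## 2. Preliminaries

### 2.1 Multi-player General-sum Markov Games

The game has players $i\in[N]$, layers $h\in[H]$ and a state space $\mathcal S$ of size $S$. Player $i$ has an action set $\mathcal A_i$ of size at most $A$. The joint action $a$ at $(h,s)$ yields rewards $r_{i,h}(s,a)\in[0,1]$ and a next state $s'\sim P_h(\cdot|s,a)$. The numbers $N,H,S,A$ are public. Throughout, $\ell=\log(eA)$ and $\ell_H=\log_2(2H)$.

### 2.2 Policies and Value Functions

A *profile* $x=(x_1,\dots,x_N)$ consists of one mixed action per player. We identify it with its product distribution, and extend functions of $a$ to distributions by taking expectations. The value $V^\pi_{i,h}(s)$ is player $i$'s expected total reward from $(h,s)$ under the policy $\pi$. We write $[P_hV](s,a)=\mathbb E_{s'\sim P_h(\cdot|s,a)}V(s')$.

### 2.3 Decentralized Information Feedback

We use the oracles of Yorulmaz and Başar (2025). In one *round*, every player chooses a mixed action at every $(h,s)$. If $x$ is the resulting profile at $(h,s)$, player $i$ observes
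$$r_{i,h}(s,a_i,x_{-i})\quad\text{and}\quad P_h(\cdot|s,a_i,x_{-i})\qquad\text{for all }a_i\in\mathcal A_i .$$
Players observe nothing else. Our bounds count every round, including those spent on inner loops and signalling.

### 2.4 Correlated Policies and Coarse Correlated Equilibrium

A *Markov correlated policy* $\pi$ assigns a distribution $\pi_h(s)$ over joint actions to each $(h,s)$. It is executed with fresh shared randomness at each layer. Let $V_{i,h}^{\dagger,\pi_{-i}}(s)$ be the best value that player $i$ can obtain by a history-dependent deviation, without seeing the current shared draw. This is the optimal value of the Markov decision process induced by $\pi_{-i}$.

**Definition 1.** The policy $\pi$ is an *$\varepsilon$-CCE* if
$$\operatorname{Gap}(\pi):=\max_{i,h,s}\big[V_{i,h}^{\dagger,\pi_{-i}}(s)-V^\pi_{i,h}(s)\big]\le\varepsilon .$$

This quantity bounds the CCE-Gap of Yorulmaz and Başar (2025), which considers only the initial state.

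### 2.5 Regret and Learning Feedback

Fix $0\le\delta\le1/(2H)$ and let $\phi(v)=v-\delta v^2$. On $[0,H]$, this map is $1$-Lipschitz and satisfies $0\le\phi(v)\le v$. Given continuation values $V_{i,h+1}:\mathcal S\to[0,H-1]$, the *stage game* at $(h,s)$ has utilities
$$Q_i(a)=r_{i,h}(s,a)+[P_hW_i](s,a)\in[0,H],\qquad W_i=\phi\circ V_{i,h+1}.$$
After a round at $x$, player $i$ can compute
$$u_i(x)=\big(Q_i(a_i,x_{-i})\big)_{a_i\in\mathcal A_i},\qquad \sigma_i(x)^2=\operatorname{Var}_{s'\sim P_h(\cdot|s,x)}W_i(s')\le H^2/4 .$$
The weighted regret of profiles $x^1,\dots,x^n$ with weights $w_t\ge0$ is
$$\operatorname{Reg}_i^n=\max_{a_i}\sum_{t=1}^nw_t\big[Q_i(a_i,x^t_{-i})-Q_i(x^t)\big].$$

We write $\operatorname{sm}$ for the softmax map and $d(p,q)=\|\sqrt p-\sqrt q\|_2$ for the Hellinger distance. For profiles and $J\subseteq[N]$, set $d_J(x,y)^2=\sum_{i\in J}d(x_i,y_i)^2$ and $d=d_{[N]}$.

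## 3. Algorithm and the Main Results

The algorithm has three parameters: the curvature $\delta$, a speed-up factor $\rho\ge1$, and a total weight $L$. Define
$$\kappa=\frac1{100H\sqrt N},\qquad \tau_0=\frac1{\rho\kappa},\qquad k=2+\lceil3\log_2\rho\rceil .$$

**Algorithm 1 (player $i$).** Set $V_{i,H+1}=0$. For $h=H,\dots,1$, run the following at all states $s$ in parallel. A state that finishes early waits for the others.

1. Set $U_i^0=0$ and $\tau_i^1=\tau_0$. Play the uniform distribution $x_i^0$.
2. For iterations $t=1,2,\dots$, stopping after the first $n$ with $\sum_{t\le n}w_t\ge L$:
   - Obtain a weight $w_t\in[0,1]$ common to all players (Section 3.5).
   - Set $y^0=x^{t-1}$. In $k$ successive rounds, play $y_i^j=F_i(y^{j-1})$ for $j=1,\dots,k$, with $F_i$ given by (1).
   - Set $x^t=y^k$, $\;m_i^t=u_i(y^{k-1})$ and $U_i^t=U_i^{t-1}+w_tu_i(x^t)$.
   - Update the temperature $\tau_i^t$ by (2).
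3. Compute $V_{i,h}(s)$ by (3).

**Algorithm 2 (roll-out of $\bar\pi$).** At $(h,s)$, the players draw a common index $t$ with probability $\bar w_t=w_t/\sum_{j\le n}w_j$. Each player then independently samples from its own $x_i^t$.

### 3.1 Policy Update

The response map of iteration $t$ is $F=(F_1,\dots,F_N)$, where
$$F_i(y)=\operatorname{sm}\!\big(U_i^{t-1}/\tau_i^t+\beta_i\,u_i(y)\big),\qquad \beta_i=w_t/\tau_i^t+\kappa\le2\rho\kappa. \tag{1}$$
The temperature update uses two auxiliary distributions,
$$z_i^t=\operatorname{sm}(U_i^{t-1}/\tau_i^t),\qquad \hat z_i^t=\operatorname{sm}\big((U_i^{t-1}+w_tm_i^t)/\tau_i^t\big).$$
It is given by
$$\tau_i^{t+1}=\tau_i^t+\frac{G_i^t+c_i^t}{\ell},\qquad G_i^t=\tau_i^t\max\{1,\kappa\tau_i^t\}\,d(z_i^t,\hat z_i^t)^2,\qquad c_i^t=\delta w_t\sigma_i(x^t)^2. \tag{2}$$
Thus a player slows down when its strategy moves and when its continuation value has high variance. Optimism will pay for $G_i^t$, and the concavity of $\phi$ will pay for $c_i^t$.

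### 3.2 Value Update

The value update does not apply $\phi$:
$$V_{i,h}(s)=\sum_{t\le n}\bar w_t\,\big[r_{i,h}+P_hV_{i,h+1}\big](s,x^t). \tag{3}$$
It uses only oracle answers that have already been received.

### 3.3 Policy Output

Algorithm 2 executes the Markov correlated policy $\bar\pi_h(s)=\sum_t\bar w_t\bigotimes_ix_i^t$. By (3) and backward induction, $V_{i,h}=V_{i,h}^{\bar\pi}$.

### 3.4 Analysis

The analysis needs one property of the inner loop.

**Definition 2.** An iteration is *contracting* if there is a closed set $\mathcal B$ of profiles such that $y^1\in\mathcal B$, $F(\mathcal B)\subseteq\mathcal B$, and $d(F(y),F(y'))\le\frac12d(y,y')$ for all $y,y'\in\mathcal B$.

With unit weights, this property will hold automatically. With adaptive weights, the players enforce it by a common test. Fix $(h,s)$, and let $I$ be the set of players on whose action $P_h(\cdot|s,a)$ depends. Suppose that each $i\in I$ holds a private number $\zeta_i\ge0$. A *test* gives all players the same answer, with
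$$\text{accept}\ \Rightarrow\ \sum_{i\in I}\zeta_i\le4,\qquad\qquad \text{reject}\ \Rightarrow\ \sum_{i\in I}\zeta_i\ge1 .$$

**Lemma 3.** *After $N+1$ set-up rounds using private randomness, the following holds with probability one. In any single round, the players can perform a test at every $(h,s)$ using only the transition oracle.*

The lemma encodes messages in small changes of mixed actions, a known possibility under exact feedback (see the discussion in Daskalakis et al., 2011). If a public channel for the tests is available, the lemma is unnecessary and the algorithm is deterministic.

### 3.5 Learning-Rate Selection and Convergence Rates

Our first result uses unit weights and no tests.

**Theorem 4 (Unit weights).** *Let $\Lambda=\min\{H\sqrt N,\ \sqrt N+6H\sqrt{\log 2S}\}$. Run Algorithm 1 with $w_t\equiv1$, $\delta=0$, $\rho=H\sqrt N/\Lambda$ and $L=\lfloor T/(H(k+1))\rfloor$, returning any policy if $L=0$. The algorithm uses at most $T$ rounds, and*
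$$\operatorname{Gap}(\bar\pi)\le\frac{1600\,H^2\Lambda\,\ell\,\log_2(2\rho)}{T}.$$

Since $1\le\rho\le H$, this gives the bound in Table 1. Since $\Lambda\log_2(2\rho)\le2H\sqrt N$, the gap is also $O(\sqrt NH^3\ell/T)$ for every $S$. When $N\ge H^2\log 2S$, it improves that benchmark by a factor of order $H/\ell_H$.

Our second result chooses the weights adaptively. Let $F_i^w$ be the map (1) with $w$ in place of $w_t$. At the start of iteration $t$, player $i$ can compute
$$\zeta_i(w)=H\,d\big(F_i^w(x^{t-1}),x_i^{t-1}\big)^2+\big(100\,w\,\sigma_i(x^{t-1})/\tau_i^t\big)^2 \tag{4}$$
for every $w$. The *adaptive rule* first tests $w=1$, and takes $w_t=1$ if the test accepts. Otherwise it bisects the grid $\{0,\frac1{2H},\frac2{2H},\dots,1\}$, keeping a rejected upper endpoint and a lower endpoint that is either accepted or zero. When the two endpoints are adjacent, $w_t$ is the lower one.

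**Theorem 5 (Adaptive weights).** *Let $0<\varepsilon\le\sqrt H$. Run Algorithm 1 with the adaptive rule and*
$$\rho=\sqrt H,\qquad \delta=\frac{\varepsilon}{3H^2},\qquad L=\frac{2\ell\tau_0}{\delta H}=\frac{600\,\ell\sqrt NH^{3/2}}{\varepsilon}.$$
*With probability one, $\operatorname{Gap}(\bar\pi)\le\varepsilon$ and the number of rounds is at most*
$$C\,\ell\,\ell_H\Big(\frac{\sqrt NH^{5/2}}{\varepsilon}+NH^2\ell_H\Big),$$
*where $C$ is an absolute constant. In particular, any budget $T\ge2CNH^2\ell\,\ell_H^2$ gives*
$$\operatorname{Gap}(\bar\pi)\le\frac{2C\sqrt NH^{5/2}\,\ell\,\ell_H}{T}.$$

Up to constants, the burn-in lies in the range where the bound of Yorulmaz and Başar (2025) exceeds the trivial bound $H$. Choosing between the two theorems removes it for $\varepsilon\le1$.

**Corollary 6.** *For every $\varepsilon\in(0,1]$, an $\varepsilon$-CCE is found with probability one in*
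$$\tilde O\big(H^2\min\{\sqrt{NH},\ \sqrt N+H\}/\varepsilon\big)$$
*rounds, where $\tilde O$ hides only logarithms of $H$, $S$ and $A$.*

The proofs have three parts. The first reduces the gap to the stage regrets and cancels the variance term.

**Lemma 7 (Gap recursion).** *Let $B\ge0$. Suppose that at every $(h,s)$, every player finishes with $\operatorname{Reg}_i^n\le B+\delta\sum_tw_t\sigma_i(x^t)^2$. Then $\operatorname{Gap}(\bar\pi)\le HB/L+2\delta H^2$.*

The second part supplies this regret bound for any sequence of weights.

**Theorem 8 (Stage regret and path length).** *Suppose that $\delta H^2\le\tau_0$ and that the first $n$ iterations are contracting. Let $M_t=d(x^t,x^{t-1})$. Then, for every player $i$,*
$$\operatorname{Reg}_i^n\le2\ell\tau_0+\delta\sum_{t\le n}w_t\sigma_i(x^t)^2, \tag{5}$$
$$\sum_{t\le n}M_t^2\le121N\ell\log(e\rho),\qquad\quad \delta\sum_{t\le n}\frac{w_t\sigma_i(x^t)^2}{(\tau_i^t)^2}\le\frac{4\ell}{\tau_0}. \tag{6}$$

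The third part verifies contraction for each choice of weights.

**Lemma 9.** *In the setting of Theorem 4, every iteration is contracting.*

**Lemma 10.** *In the setting of Theorem 5, every iteration is contracting. Each stage stops after at most $10L+17424\,NH\ell\log(e\sqrt H)$ iterations.*

Appendix A proves Lemmas 3 and 7, and Appendix B proves Theorem 8. Appendix C proves Lemmas 9 and 10 and the main results.

## 4. Conclusion

We have improved the horizon dependence of convergence to CCE beyond what constant-regret dynamics give through backward induction. Up to logarithms, the saving is at least $\sqrt H$ for every number of players, and it reaches $H$ when $N\ge H^2$.

For few players, the saving relies on common adaptive weights, and obtaining these from the oracle relies on exact feedback. It remains open whether $H^{5/2}$ is attainable in this regime without signalling. Our algorithm has an inner loop, and its guarantees concern the output policy rather than the regret over all rounds. We prove no lower bound.

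## Appendix A. Technical Tools and Their Proofs

**Proof of Lemma 3.** We treat all pairs $(h,s)$ in parallel. Fix one, and write $p(x)=P_h(\cdot|s,x)$. After a round at $x$, every player knows $p(x)$, because $p(x)=\sum_{a_i}x_i(a_i)\,p(a_i,x_{-i})$.

*Set-up.* Player $i$ draws a uniformly random point of its simplex and averages it with the uniform distribution. Call the result $\bar x_i$. Its coordinates are at least $1/(2A)$. In the first round, the players play $\bar x$.

If $i\in I$, some difference $p(a_i,x_{-i})-p(a_i',x_{-i})$ is a nonzero polynomial on the product of simplices. It is therefore nonzero at $\bar x_{-i}$ almost surely. So player $i$ sees an action $a_i^*$ with $p(a_i^*,\bar x_{-i})\ne p(\bar x)$. A player who sees no such action picks $a_i^*$ arbitrarily.

In the next $N$ rounds, the profiles $(a_i^*,\bar x_{-i})$ are played in turn. Everyone learns the vectors $p(a_i^*,\bar x_{-i})-p(\bar x)$, which are nonzero exactly for $i\in I$. If $I$ is empty, every test accepts. Otherwise the players use a fixed rule to choose $\psi\in[0,1]^S$ such that
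$$\alpha_i:=\langle\psi,\ p(a_i^*,\bar x_{-i})-p(\bar x)\rangle\ne0\qquad\text{for all }i\in I.$$
This is possible because finitely many hyperplanes do not cover the cube. Put $\alpha=\min_{i\in I}|\alpha_i|\le1$ and $\gamma=\alpha^2/(64N^2A)$.

*Test.* Each $i\in I$ sets $\theta_i=\gamma\min\{\zeta_i,4\}/\alpha_i$ and plays $(1-\theta_i)\bar x_i+\theta_i\mathbf 1_{a_i^*}$. This is a distribution, since $|\theta_i|\le\bar\theta:=4\gamma/\alpha\le1/(16N^2A)$. The other players play $\bar x_i$.

Everyone can compute $f(\theta)$, the inner product of $\psi$ with the resulting next-state distribution. The function $f$ is multi-affine, its linear coefficients are the $\alpha_i$, and it takes values in $[0,1]$ on $\{0,1\}^I$. Its coefficients of degree $j$ are therefore at most $2^j$ in absolute value. Hence
$$\Big|f(\theta)-f(0)-\gamma\sum_{i\in I}\min\{\zeta_i,4\}\Big|\le\sum_{j\ge2}\frac{(2N\bar\theta)^j}{j!}\le(2N\bar\theta)^2\le\gamma .$$
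The players accept if and only if $f(\theta)-f(0)\le2\gamma$. On acceptance, the truncated sum is at most $3$, so no term was truncated. On rejection, it is at least $1$. ∎

**Proof of Lemma 7.** Fix $i,h,s$ and let $\mu=\bar\pi_h(s)$. Under $\mu$, let $\bar r$ be the expected reward, and let $\bar v$ and $\nu$ be the mean and variance of $V_{i,h+1}(s')$. Then
$$V_{i,h}(s)=\bar r+\bar v,\qquad Q_i(\mu)=\bar r+\phi(\bar v)-\delta\nu .$$
By the law of total variance and the Lipschitz property of $\phi$,
$$\sum_t\bar w_t\sigma_i(x^t)^2\le\operatorname{Var}_\mu W_i(s')\le\nu.$$
Divide the assumed regret bound by $\sum_tw_t\ge L$. For every $a_i$, this gives
$$Q_i(a_i,\mu_{-i})\le Q_i(\mu)+\frac BL+\delta\nu=\bar r+\phi(\bar v)+\frac BL\le\phi(V_{i,h}(s))+2\delta H+\frac BL .$$
The last step uses $\phi(\bar r+\bar v)=\bar r+\phi(\bar v)-\delta\bar r(2\bar v+\bar r)$.

The left side equals $[r_{i,h}+P_h(\phi\circ V_{i,h+1})](s,a_i,\mu_{-i})$. Backward induction in the deviator's Bellman equation therefore gives
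$$V_{i,h}^{\dagger,\bar\pi_{-i}}(s)\le\phi(V_{i,h}(s))+(H-h+1)(2\delta H+B/L).$$
Finally, $\phi(V_{i,h})\le V_{i,h}=V^{\bar\pi}_{i,h}$. ∎

The next two lemmas collect standard estimates.

**Lemma 11.** *Let $p,q$ be distributions and $x,y$ be profiles.*

- *(a) $d\big(\bigotimes_{i\in J}x_i,\bigotimes_{i\in J}y_i\big)\le d_J(x,y)$.*
- *(b) $|\mathbb E_pf-\mathbb E_qf|\le d(p,q)\sqrt{2\mathbb E_pf^2+2\mathbb E_qf^2}$. If $f$ takes values in an interval of length $B$, the left side is at most $B\,d(p,q)$.*
- *(c) $d(p,q)^2\le\mathrm{KL}(p\|q)$.*

**Proof.** For (a), the affinity $\sum\sqrt{pq}=1-d(p,q)^2/2$ is multiplicative over products, and $1-\prod_i(1-a_i)\le\sum_ia_i$ for $a_i\in[0,1]$. For (b), write $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ and apply Cauchy–Schwarz. Centering $f$ at the midpoint of its range gives the second claim. For (c), apply $-\log v\ge1-v$ to $v=\sqrt{q/p}$. ∎

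In particular,
$$\|u_i(x)-u_i(y)\|_\infty\le H\,d(x,y). \tag{7}$$

For a positive distribution $p$ on $\mathcal A_i$ and a vector $m$, let $p_m$ be the distribution proportional to $pe^m$. Let $\operatorname{osc}m=\max m-\min m$.

**Lemma 12.** *The following bounds hold.*

- *(a) $d(p_m,p_{m'})\le\frac12\|m-m'\|_\infty$.*
- *(b) If $\operatorname{osc}m\le\omega$ and $\operatorname{osc}m'\le\omega$, then $d(p_m,p_{m'})^2\le\frac14e^\omega\operatorname{Var}_p(m-m')$.*
- *(c) $\langle p_m-p,m\rangle\ge\max\{4d(p_m,p)^2,\ e^{-\operatorname{osc}m}\operatorname{Var}_p(m)\}$.*
- *(d) $d(p_m,q_m)\le e^{(\operatorname{osc}m)/2}\,d(p,q)$.*
- *(e) For $\tau'\ge\tau>0$, $\ d(\operatorname{sm}(U/\tau),\operatorname{sm}(U/\tau'))\le\frac\ell2\log(\tau'/\tau)$.*

**Proof.** Along a path of logits $\theta_\alpha$, the curve $\sqrt{\operatorname{sm}(\theta_\alpha)}$ has squared speed
$$\tfrac14\operatorname{Var}_{\operatorname{sm}(\theta_\alpha)}(\dot\theta_\alpha). \tag{8}$$
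Also, $e^{-\operatorname{osc}m}p\le p_m\le e^{\operatorname{osc}m}p$, and $q\le Kp$ implies $\operatorname{Var}_q\le K\operatorname{Var}_p$. Integrating along a segment proves (a) and (b).

Part (c) follows from the same facts, Cauchy–Schwarz, and the identity $\langle p_m-p,m\rangle=\int_0^1\operatorname{Var}_{p_{\alpha m}}(m)\,d\alpha$.

For (d), shift $m$ so that $\min m=0$. Then $\sqrt{p_m}$ is the projection of $e^{m/2}\sqrt p$ onto the unit ball, and this projection is nonexpansive.

For (e), use the path $\theta_\alpha=e^{-\alpha}U$ and put $p=\operatorname{sm}(\theta_\alpha)$. The variance in (8) is
$$\operatorname{Var}_p(\log p)\le\mathbb E_p\log^2(e/p)\le\ell^2,$$
by concavity of $\log^2$ on $[e,\infty)$. ∎

The last lemma bounds the interaction among the players. It is where the common next state enters.

**Lemma 13.** *Let $a$ be drawn from a profile $y$. Let $g_j:\mathcal A_j\to\mathbb R$ have mean zero under $y_j$, and put $\|g\|^2=\sum_j\mathbb Eg_j^2$. Define*
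$$v_i(a_i)=\mathbb E\Big[Q_i(a)\sum_{j\ne i}g_j(a_j)\,\Big|\,a_i\Big].$$
*Then $\sum_i\operatorname{Var}_{y_i}(v_i)\le\Lambda^2\|g\|^2$, with $\Lambda$ as in Theorem 4.*

**Proof.** By independence and Cauchy–Schwarz, $|v_i|\le H\|g\|$. This gives the bound with constant $H\sqrt N$. In the same way, the reward part of $Q_i$ contributes at most $\sqrt N\|g\|$ to the seminorm $(\sum_i\operatorname{Var}_{y_i}v_i)^{1/2}$.

For the continuation part, draw $s'\sim P_h(\cdot|s,a)$. By duality, its contribution is the supremum, over mean-zero $f_i$ with $\|f\|=1$, of
$$\mathbb E\Big[X_{s'}\sum_jg_j(a_j)\Big]-\sum_i\mathbb E\big[f_i(a_i)g_i(a_i)W_i(s')\big],\qquad\text{where } X_{\tilde s}=\sum_if_i(a_i)W_i(\tilde s).$$
This expression is at most $\|g\|\big(\mathbb E\max_{\tilde s}X_{\tilde s}^2\big)^{1/2}+H\|g\|$.

The vector $(X_{\tilde s})_{\tilde s\in\mathcal S}$ is a sum of independent centered vectors. Symmetrization gives $\mathbb E\max X_{\tilde s}^2\le4\,\mathbb E\max Y_{\tilde s}^2$, where $Y_{\tilde s}=\sum_i\epsilon_if_i(a_i)W_i(\tilde s)$ and the $\epsilon_i$ are independent random signs.

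Given $a$, each $Y_{\tilde s}$ is sub-Gaussian with variance proxy $K=H^2\sum_if_i(a_i)^2$. If $K>0$, then $\mathbb E_\epsilon\exp(Y_{\tilde s}^2/(4K))\le\sqrt2$, and Jensen's inequality gives $\mathbb E_\epsilon\max Y_{\tilde s}^2\le4K\log 2S$. This last bound is trivial if $K=0$. Since $\mathbb EK=H^2$, we obtain $\mathbb E\max X_{\tilde s}^2\le16H^2\log 2S$.

The continuation part therefore contributes at most $(1+4\sqrt{\log2S})H\|g\|\le6H\sqrt{\log2S}\,\|g\|$. ∎

## Appendix B. Proof of the Stage Regret Bound with Time-Varying Weights

We prove Theorem 8. Fix a player and drop its index. Write
$$u^t=u_i(x^t),\qquad D_t=\|u^t-m^t\|_\infty,\qquad b_t=d(z^t,\hat z^t)^2,\qquad \lambda=\log(e\rho).$$

**Step 1: Accuracy of the inner loop.** By (7) and Lemma 12(a), all profiles $y,y'$ satisfy
$$d(F(y),F(y'))\le\tfrac12H\sqrt N\,\big(\max_j\beta_j\big)\,d(y,y')\le\frac\rho{100}\,d(y,y'). \tag{9}$$
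Let $y^*$ be the fixed point of $F$ in $\mathcal B$. Use (9) for the first application of $F$ and contraction for the others. Since $2^{k-2}\ge\rho^3$,
$$d(y^j,y^*)\le\frac{d(y^0,y^*)}{100\rho^2}\qquad\text{for }j\in\{k-1,k\}.$$
The triangle inequality and (7) now give
$$M_t\ge0.99\,d(y^0,y^*),\qquad D_t\le H\,d(y^k,y^{k-1})\le HM_t/\rho^2. \tag{10}$$

**Step 2: Growth of the temperature.** Let $q_t=(G^t+c^t)/\tau^t$. We have $b_t\le2$, and Lemma 12(a) gives $\kappa\tau^t\sqrt{b_t}\le\kappa H/2\le1$. Also $c^t\le\delta H^2\le\tau_0$. Hence
$$q_t\le\sqrt{2b_t}+c^t/\tau^t\le3,\qquad\text{and so}\qquad \tau^{t+1}\le4\tau^t .$$
Let $\chi\ge0$ be any function for which $\tau^2\chi(\tau)$ is nondecreasing. Then $\int_{\tau^t}^{\tau^{t+1}}\chi\ge\frac14\chi(\tau^t)(\tau^{t+1}-\tau^t)$. Therefore
$$\sum_t(G^t+c^t)\chi(\tau^t)\le4\ell\int_{\tau_0}^\infty\chi .$$
The choices $\chi(\tau)=1/(\tau\max\{1,\kappa\tau\})$ and $\chi(\tau)=\tau^{-2}$ give
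$$\sum_tb_t\le4\ell\lambda,\qquad\sum_t\frac{c^t}{(\tau^t)^2}\le\frac{4\ell}{\tau_0}. \tag{11}$$
This proves the second bound in (6). It also gives $\sum_t(c^t/\tau^t)^2\le4\ell$. With the convention $q_0=1$,
$$\Big(\sum_{t\ge0}q_t^2\Big)^{1/2}\le1+\sqrt{8\ell\lambda}+2\sqrt\ell\le6\sqrt{\ell\lambda}. \tag{12}$$

**Step 3: Path length.** Let $t\ge2$. Pass from $\hat z^t$ to $\hat z^{t-1}$ through $z^t$ and $\operatorname{sm}(U^{t-1}/\tau^{t-1})$. Lemma 12(a,e) gives
$$d(\hat z^t,\hat z^{t-1})\le\sqrt{b_t}+\tfrac12q_{t-1}+\tfrac12\rho\kappa D_{t-1}.$$
By (1), $x_i^t=(\hat z^t)_{\kappa m^t}$. By (7), $\|m^t-m^{t-1}\|_\infty\le D_t+HM_t+D_{t-1}$. Lemma 12(a,d) and (10) then give
$$\begin{aligned}d(x_i^t,x_i^{t-1})&\le2\,d(\hat z^t,\hat z^{t-1})+\tfrac\kappa2\|m^t-m^{t-1}\|_\infty\\&\le2\sqrt{b_t}+q_{t-1}+\kappa H\big(M_t+\tfrac32M_{t-1}\big).\end{aligned}$$
The final bound also holds for $t=1$ with $M_0=0$, because $x_i^0=z^1$ and $q_0=1$.

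Take Euclidean norms over all players and all $t\le n$. By (11), (12) and $\kappa H\sqrt N=1/100$,
$$\|M\|_2\le10\sqrt{N\ell\lambda}+\tfrac1{40}\|M\|_2 .$$
Thus $\|M\|_2\le11\sqrt{N\ell\lambda}$, which is the first bound in (6).

**Step 4: Regret.** Define
$$\Phi_\tau(U)=\tau\log\Big(\frac1{|\mathcal A_i|}\sum_ae^{U_a/\tau}\Big)=\max_p\big\{\langle p,U\rangle-\tau\,\mathrm{KL}(p\,\|\,\mathrm{uniform})\big\}.$$
This function is nonincreasing in $\tau$, vanishes at $U=0$, and is at least $\max_aU_a-\ell\tau$.

Fix $t$ and drop it from the notation where possible. By the definition of $\hat z$ and by Hoeffding's lemma, respectively,
$$\begin{aligned}\Phi_\tau(U^{t-1}+wm)-\Phi_\tau(U^{t-1})&=w\langle\hat z,m\rangle-\tau\,\mathrm{KL}(\hat z\|z),\\ \Phi_\tau(U^t)-\Phi_\tau(U^{t-1}+wm)&\le w\langle\hat z,u-m\rangle+\frac{w^2D^2}{2\tau}.\end{aligned}$$
Let $g=\langle x_i-\hat z,m\rangle$. Lemma 12(c) gives
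$$\kappa g\ge4\,d(x_i,\hat z)^2,\qquad g\ge\kappa e^{-\kappa H}\operatorname{Var}_{\hat z}(m). \tag{13}$$
Together with Lemma 11(b), the first inequality yields
$$\langle x_i-\hat z,u\rangle\ge g-2D\,d(x_i,\hat z)\ge g-D\sqrt{\kappa g}\ge\tfrac12g-\tfrac12\kappa D^2 .$$
Combining these estimates and using $w\beta_i/2\le\rho\kappa$, we obtain
$$\Phi_\tau(U^t)-\Phi_\tau(U^{t-1})\le w\langle x_i,u\rangle-\big[\tau\,\mathrm{KL}(\hat z\|z)+\tfrac12wg\big]+\rho\kappa D^2. \tag{14}$$

Both terms in the bracket are nonnegative, and we claim that their sum is at least $G$. If $\kappa\tau\le1$, then $G=\tau b\le\tau\,\mathrm{KL}(\hat z\|z)$ by Lemma 11(c). If $\kappa\tau>1$, then $z=\hat z_{-wm/\tau}$ and $\operatorname{osc}(wm/\tau)\le\kappa H$. In that case, Lemma 12(b) and (13) give
$$G=\kappa\tau^2b\le\tfrac14e^{\kappa H}\kappa w^2\operatorname{Var}_{\hat z}(m)\le\tfrac14e^{2\kappa H}w^2g\le\tfrac12wg .$$

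Now sum (14), using $\Phi_{\tau^{t+1}}(U^t)\le\Phi_{\tau^t}(U^t)$. By (2),
$$\operatorname{Reg}_i^n\le\ell\tau^{n+1}-\sum_tG^t+\rho\kappa\sum_tD_t^2=\ell\tau_0+\sum_tc^t+\rho\kappa\sum_tD_t^2 .$$
By (10) and Step 3, the last term is at most
$$\frac{121\,\kappa H^2N\ell\lambda}{\rho^3}=\frac{121}{10^4}\cdot\frac\lambda{\rho^2}\,\ell\tau_0\le\ell\tau_0 .$$
This proves (5). ∎

## Appendix C. Proofs of Theorems 4 and 5

**Proof of Lemma 9.** Here $\beta_i\le1/(50\Lambda)$ and $\Lambda\ge H$. So $F$ maps every profile into the closed convex set
$$\mathcal B=\{y:\ e^{-1/50}z_i^t\le y_i\le e^{1/50}z_i^t\ \text{ for all }i\}.$$
Corresponding coordinates of any two profiles in $\mathcal B$ differ by a factor of at most $2$.

Take $y,y'\in\mathcal B$ and let $y(\alpha)=y+\alpha(y'-y)$ for $\alpha\in[0,1]$. The derivative of $u_i(y(\alpha))$ is the vector $v_i$ of Lemma 13 at the profile $y(\alpha)$, with $g_j=(y_j'-y_j)/y_j(\alpha)$. Since $(\sqrt{y_j}+\sqrt{y_j'})^2\le8y_j(\alpha)$ coordinatewise, we have $\|g\|^2\le8\,d(y,y')^2$.

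By (8) and Lemma 13, the curve $\big(\sqrt{F_i(y(\alpha))}\big)_{i}$ has squared speed
$$\frac14\sum_i\beta_i^2\operatorname{Var}_{F_i(y(\alpha))}(v_i)\le\frac{1}{2(50\Lambda)^2}\sum_i\operatorname{Var}_{y_i(\alpha)}(v_i)\le\frac{d(y,y')^2}{625}.$$
Integrating gives $d(F(y),F(y'))\le d(y,y')/25$. ∎

**Proof of Theorem 4.** If $L=0$, the stated bound exceeds $H$ and there is nothing to prove. Otherwise the algorithm uses $H(1+kL)\le T$ rounds, and $L\ge T/(2H(k+1))$. Since $\tau_0=100\Lambda$, Lemma 9, Theorem 8 and Lemma 7 give
$$\operatorname{Gap}(\bar\pi)\le\frac{200H\Lambda\ell}{L}\le\frac{400(k+1)H^2\Lambda\ell}{T}.$$
Finally, $k+1\le4\log_2(2\rho)$. ∎

**Proof of Lemma 10.** Here $\tau_0=100\sqrt{NH}$ and $\beta_i\le1/(50\sqrt{NH})$.

*Step 1: The selected weight.* Let $Z(w)=\sum_{i\in I}\zeta_i(w)$. By (4), $\sqrt{Z(w)}$ is the norm of a vector with two coordinates for each $i\in I$. By Lemma 12(a) and $\sigma_i\le H/2$, these coordinates are Lipschitz in $w$ with constants $H/(200\sqrt N)$ and $\sqrt H/(2\sqrt N)$. Hence $\sqrt Z$ is $H$-Lipschitz.

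The weight $w_t$ is either accepted or zero. If $w_t<1$, then $w_t+1/(2H)$ was rejected. Therefore
$$w_t>0\ \Rightarrow\ Z(w_t)\le4,\qquad\qquad w_t<1\ \Rightarrow\ \sqrt{Z(w_t)}\ge\tfrac12. \tag{15}$$

*Step 2: Stability of the variance.* For $v\in[0,H]$, define
$$\Sigma_{i,v}(x)=\big(\mathbb E_{s'\sim P_h(\cdot|s,x)}(W_i(s')-v)^2\big)^{1/2}.$$
This is the Euclidean norm of the vector $\sqrt{\bigotimes_{j\in I}x_j}$ after its coordinates are multiplied by fixed numbers in $[0,H]$. Also $\sigma_i=\min_{v\in[0,H]}\Sigma_{i,v}$. By Lemma 11(a),
$$|\Sigma_{i,v}(x)-\Sigma_{i,v}(y)|\le H\,d_I(x,y),\qquad|\sigma_i(x)-\sigma_i(y)|\le H\,d_I(x,y). \tag{16}$$

*Step 3: Contraction.* If $w_t=0$, then $\beta_i=\kappa$. The first inequality in (9) then shows that $F$ is a $\frac1{200}$-contraction on the set of all profiles.

Suppose that $w_t>0$, and write $\sigma_i^0=\sigma_i(y^0)$. By (15) and the bound on $\beta_i$,
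$$d_I(y^1,y^0)\le\frac2{\sqrt H},\qquad\Big(\sum_{i\in I}(\beta_i\sigma_i^0)^2\Big)^{1/2}\le\frac2{100}+\frac{\kappa H\sqrt N}2=\frac1{40},\qquad\Big(\sum_i\beta_i^2\Big)^{1/2}\le\frac1{50\sqrt H}. \tag{17}$$
Let $\mathcal B=\{y:d_I(y,y^0)\le5/\sqrt H\}$. This set contains $y^0$ and $y^1$.

The continuation part of $Q_i$ depends only on the actions of players in $I$. So for $y\in\mathcal B$,
$$\|u_i(y)-u_i(y^0)\|_\infty\le1+5\sqrt H\le6\sqrt H .$$
Thus $F_i(y)=(y_i^1)_m$, where $m=\beta_i(u_i(y)-u_i(y^0))$ has oscillation at most $1$. For $y,y'\in\mathcal B$, Lemma 12(b) gives
$$d(F_i(y),F_i(y'))\le\beta_i\operatorname{Var}_{y_i^1}\big(u_i(y)-u_i(y')\big)^{1/2}. \tag{18}$$

We bound the standard deviation in (18) by splitting $Q_i$ into its two parts. The reward part contributes at most $\min\{1,d(y,y')\}$. For $i\notin I$, the continuation part is constant in $a_i$ and contributes nothing.

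For $i\in I$, choose $v$ with $\Sigma_{i,v}(y^0)=\sigma_i^0$, and set $f(a)=[P_hW_i](s,a)-v$. The profiles $(y_i^1,y_{-i})$ and $(y_i^1,y'_{-i})$ are within $d_I$-distance $\sqrt{29/H}\le6/\sqrt H$ of $y^0$. By Jensen's inequality and (16), $\mathbb Ef^2\le(\sigma_i^0+6\sqrt H)^2$ under both. Apply Lemma 11(a,b) to $f(a_i,\cdot)$, square, and average over $a_i\sim y_i^1$. This shows that the continuation part contributes at most $2(\sigma_i^0+6\sqrt H)\,d_I(y,y')$.

Taking the Euclidean norm over players and using (17), we obtain
$$d(F(y),F(y'))\le\frac{\min\{1,d(y,y')\}}{50\sqrt H}+0.29\,d_I(y,y').$$
The right side is at most $\frac12d(y,y')$. Taking $y'=y^0$ also gives
$$d_I(F(y),y^0)\le\frac{0.02+1.45+2}{\sqrt H}\le\frac5{\sqrt H}.$$
So $F(\mathcal B)\subseteq\mathcal B$, and the iteration is contracting.

*Step 4: Number of iterations.* Consider the first $n$ iterations, for any $n$ that the stage reaches. Their total weight is at most $L+1\le2L$. Theorem 8 applies, since $\delta H^2=\varepsilon/3\le\tau_0$.

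In both cases of Step 3 we have $y^0\in\mathcal B$. So (10) gives $d(y^1,y^0)\le\frac32d(y^0,y^*)\le2M_t$. Let $R_t^2=\sum_i\sigma_i(x^t)^2/(\tau_i^t)^2$. By (4) and (16),
$$\sqrt{Z(w_t)}\le2\sqrt HM_t+100w_tR_t+\frac{100\sqrt NHM_t}{\tau_0}=3\sqrt HM_t+100w_tR_t .$$
By (15), every iteration therefore satisfies at least one of $w_t=1$, $\ 144HM_t^2\ge1$ and $400w_tR_t\ge1$. Hence
$$n\le2L+144H\sum_tM_t^2+400\sum_tw_tR_t .$$
The second bound in (6) and the definition of $L$ give
$$\sum_tw_tR_t^2\le\frac{4N\ell}{\delta\tau_0}=\frac{2NHL}{\tau_0^2}=\frac{2L}{10^4}.$$
By Cauchy–Schwarz, $\sum_tw_tR_t\le L/50$. Using the first bound in (6), we conclude that
$$n\le10L+17424\,NH\ell\log(e\sqrt H).$$
In particular, the stage stops. ∎

**Proof of Theorem 5.** We work on the probability-one event of Lemma 3. The condition $\varepsilon\le\sqrt H$ ensures that $\delta\le1/(2H)$. By Lemma 10 and Theorem 8, the hypothesis of Lemma 7 holds with $B=2\ell\tau_0=\delta HL$. Hence
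$$\operatorname{Gap}(\bar\pi)\le3\delta H^2=\varepsilon .$$

An iteration uses $k$ rounds for the inner loop and at most $1+\lceil\log_2 2H\rceil$ rounds for tests. This is $O(\ell_H)$ in total. Adding the set-up and summing over layers, Lemma 10 bounds the number of rounds by
$$N+1+H\big(1+O(\ell_H)\,(L+NH\ell\,\ell_H)\big)\le C\,\ell\,\ell_H\Big(\frac{\sqrt NH^{5/2}}\varepsilon+NH^2\ell_H\Big).$$

For the last assertion, take $\varepsilon=2C\sqrt NH^{5/2}\ell\,\ell_H/T$. The lower bound on $T$ gives $\varepsilon\le\sqrt H$, and each of the two terms above is then at most $T/2$. ∎

**Proof of Corollary 6.** If $N\le H$, use Theorem 5. In this case $NH^2\le\sqrt NH^{5/2}/\varepsilon$ and $\sqrt{NH}\le\sqrt N+H$. If $N>H$, use Theorem 4. In this case $\sqrt N+H\le2\sqrt{NH}$. ∎
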